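\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\I}[1]{\mathbb I\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Compressive Clustering Adapts to the Intrinsic Dimension of Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering is often run on randomly projected data. For facility location, the optimal value is known to survive a Gaussian projection to $O(\epsilon^{-2}D\log(D/\epsilon))$ dimensions, where $D$ is the doubling dimension of the data. It was not known whether the logarithm is needed, or whether a clustering found after the projection is near-optimal for the original data. We show that $O(\epsilon^{-2}D)$ dimensions preserve both the value and the solution, for facility location as well as DP-means. Moreover, $D$ can be replaced by a stable dimension of local centroids, which can stay bounded when noise makes the doubling dimension large. For $k$-median and $k$-means, allowing $\Delta$ extra clusters replaces the usual $\log k$ term by this dimension plus $\log(k/(\Delta+1))$. For squared distances, we show that each term of our bounds is necessary in the worst case. The main step is to apply Gordon-type inequalities to convex sets of candidate centres, so that the centres need no discretisation.
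\end{abstract}

\section{Introduction}
Centre-based clustering summarises a data set by a few representatives, and charges each point its distance, or squared distance, to the nearest one. The objectives come in two forms. In \emph{$k$-median} and \emph{$k$-means}, the number of centres is fixed. In \emph{uniform facility location} and \emph{DP-means} \cite{kulis}, this number is free and each centre has a price. In both forms, a centre may lie anywhere in the ambient space.

Many accurate algorithms for these problems use time or memory exponential in the dimension \cite{huang}, so it is natural to apply a random projection (RP) first. For $n$ points, $O(\epsilon^{-2}\log n)$ dimensions preserve all distances \cite{jl}. For $k$ clusters, $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions preserve the clustering cost \cite{mmr}. The second bound gains little when there are many clusters, as in vector quantisation. One would then like the projection dimension to depend only on the \emph{intrinsic dimension} (ID) of the data.

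For facility location on data of doubling dimension $D$, Narayanan et al.\ \cite{nsiz} obtained a constant-factor approximation in $O(D)$ dimensions, and showed that $\Omega(D)$ are needed. Huang et al.\ \cite{huang} reached a factor $1+\epsilon$ in $O(\epsilon^{-2}D\log(D/\epsilon))$ dimensions. Their result leaves a logarithmic gap, and it concerns only the optimal \emph{value}. They point out two obstacles. The candidate centres do not inherit the doubling dimension of the data, and there is no natural way to map centres back from the compressed space. The hypothesis is also fragile, since noise can raise $D$ to order $\log n$.

We take our approach from the analysis of compressive metric learning by Palias and Kab\'an \cite{pk}. They control an infinite hypothesis class after an RP through a version of Gordon's theorem for arbitrary sets, and obtain bounds in terms of the stable dimension. This suits clustering for two reasons. Optimal centres are weighted averages of data points, and Gaussian width does not grow under averaging. Also, an average of many points is much less sensitive to noise than the points themselves.

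\subsection{Our contributions}
We introduce the \emph{centroid dimension} $s$, a local stable dimension of weighted averages of the data (Definition \ref{def:dim}). It is always $O(1+D)$, and it can be far smaller. For a Gaussian RP and failure probability $\delta$, we prove the following.
\begin{itemize}
\item For facility location and DP-means, $O(\epsilon^{-2}(s+\log\frac1\delta))$ dimensions preserve the optimal value. An optimal partition of the compressed data is a $(1+\epsilon)$-approximation for the original data (Theorem \ref{th:penalised}).
\item For $k$-median and $k$-means with $\Delta$ extra clusters, $O(\epsilon^{-2}(s+\log\frac{k}{(\Delta+1)\delta}))$ dimensions suffice (Theorem \ref{th:fixed}). On doubling data, one per cent more clusters thus removes the dependence on $k$.
\item For squared distances, each of these terms is necessary (Theorem \ref{th:lower}).
\end{itemize}

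For DP-means on doubling data, this determines the required dimension as $\Theta(\epsilon^{-2}(D+\log\frac1\delta))$. For facility location, it gives $\Theta(D)$ at every fixed accuracy and confidence; there we do not determine the joint dependence on $D$ and $\epsilon$. Both upper bounds follow from one statement, Lemma \ref{lem:transfer}, which transfers clusterings out of the compressed space.

\subsection{Related work}
RP for $k$-means was analysed in \cite{bzd,cemmp,becchetti,mmr}. The bound of \cite{mmr} holds for arbitrary data and all partitions. With exactly $k$ clusters, its $\log k$ term is necessary even at constant doubling dimension \cite{nsiz}.

Bounds in terms of the doubling dimension go back to nearest neighbour search \cite{in}. They are also known for single-linkage clustering \cite{nsiz}, $k$-centre \cite{jks}, diversity maximisation \cite{gao} and min-sum clustering \cite{dk}. Algorithms for metrics that are only partly doubling are given in \cite{driemel}.

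The closest work is \cite{huang}, which uses a randomised hierarchical decomposition of the data. We use instead the local radii of \cite{mp,badoiu}, as \cite{nsiz} did for constant factors. Our treatment of distant points adapts the argument of \cite{in}. The probabilistic tools are descendants of Gordon's theorem \cite{gordon}, namely \cite{pk,schechtman,lmpv}.

\section{Theoretical results}
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $\I{\cdot}$ for an indicator. The letters $C,c$ stand for positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The doubling dimension $\ddim(A)$ is the least $D$ such that every ball in $A$ is covered by $2^D$ balls in $A$ of half the radius. Throughout, $R\in\mathbb R^{t\times d}$ has i.i.d.\ $\mathcal N(0,1/t)$ entries, and $\epsilon,\delta\in(0,1/2]$.

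The data form a finite multiset $X\subset\mathbb R^d$. Fix $z\in[1,2]$. The cost of a cluster $S\subset X$ is
\begin{equation}
\Phi(S):=\min_{a\in\mathbb R^d}\sum_{x\in S}\|x-a\|^z,
\end{equation}
and the cost $\Phi(\mathcal P)$ of a partition is the sum over its clusters. For a price $\lambda>0$, the two optimal values are
\begin{equation}
\Phi_k:=\min_{|\mathcal P|\le k}\Phi(\mathcal P),\qquad L_\lambda:=\min_{k\ge1}\,(\lambda k+\Phi_k).
\end{equation}
The case $z=1$ gives $k$-median and facility location, and $z=2$ gives $k$-means and DP-means. We write $\Phi_k^R$ and $L_\lambda^R$ for the same quantities on $RX$. For a finite set of centres $F\subset\mathbb R^t$, let
\begin{equation}
\cost^R(F):=\sum_{x\in X}\min_{f\in F}\|Rx-f\|^z.
\end{equation}
Let $\mathcal P_F$ be the partition of $X$ according to the centre nearest to $Rx$, with ties broken arbitrarily.

\begin{definition}[Gaussian width \cite{vershynin}]
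For a bounded set $T\subset\mathbb R^d$ and $g\sim\mathcal N(0,I_d)$, let $\omega(T):=\E\sup_{v\in T}g^\top v$.
\end{definition}

Up to constants, the stable dimension of a set is its squared Gaussian width divided by its squared diameter. We apply this idea to averages of the data within a ball.

\begin{definition}[Centroid dimension]\label{def:dim}
For $\tau,\rho>0$ and $x\in X$, let $V_\tau(x,\rho)$ be the set of vectors
\begin{equation}
\sum_{y\in X\cap B(x,\rho)}\alpha_y(y-x)
\end{equation}
with $0\le\alpha_y\le\rho^z/\tau$ and $\sum_y\alpha_y\le1$. The \emph{centroid dimension} of $X$ at level $\tau$ is
\begin{equation}
s_\tau:=1+\sup_{x\in X,\ \rho>0}\frac{\omega(V_\tau(x,\rho))^2}{\rho^2}.
\end{equation}
\end{definition}

The cap on the weights discounts any group of points too small to contribute a cost of $\tau$ at scale $\rho$. The set $V_\tau(x,\rho)$ contains $0$, lies in $B(0,\rho)$, and grows with $\rho$. For $a\ge1$ we have $V_{\tau/a}(x,\rho)\subset aV_\tau(x,\rho)$, and hence
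\begin{equation}\label{eq:rescale}
s_{\tau/a}\le a^2s_\tau.
\end{equation}
The next lemma compares $s_\tau$ with more familiar quantities.

\begin{lemma}\label{lem:dim}
For every $\tau>0$ the following hold.
\begin{enumerate}
\item[(a)] $s_\tau\lesssim1+\ddim(X)$.
\item[(b)] $s_\tau\lesssim\ln(2+k+\Phi_k/\tau)$ for every $k\ge1$.
\item[(c)] Let $\ddim(A)\le D$, and let $\pi:X\to A$ satisfy $\|x-\pi(x)\|\le\sigma$. If every ball of radius $\sigma$ contains $\pi(x)$ for at most $m$ data points $x$, then $s_\tau\lesssim D+\ln(2+m\sigma^z/\tau)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) The set $V_\tau(x,\rho)$ lies in the convex hull of $(X\cap B(x,\rho))-x$, and taking a convex hull preserves Gaussian width. The covering numbers of $X\cap B(x,\rho)$ at radius $u\le\rho$ are at most $(2\rho/u)^{\ddim(X)}$. Dudley's inequality \cite{vershynin} gives the claim.

For the other parts, let $v_y$ be vectors with $\theta_y:=\|v_y\|/b\le1$. Consider weights $0\le\alpha_y\le\beta$ of sum at most $1$. For $u\ge1$,
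\[
\sum_y\alpha_yg^\top v_y\le ub+\beta\sum_y(g^\top v_y-ub)_+.
\]
Each positive part has mean at most $b\theta_ye^{-u^2/(2\theta_y^2)}\le b\theta_y^2e^{-u^2/2}$. Taking $u^2=2\ln(2+\beta\sum_y\theta_y^2)$ yields
\begin{equation}\label{eq:capped}
\E\sup_\alpha\sum_y\alpha_yg^\top v_y\lesssim b\sqrt{\ln\Big(2+\beta\sum_y\theta_y^2\Big)}.
\end{equation}
We use this with $\beta=\rho^z/\tau$.

(b) Let $a_y$ be the centre of $y$ in an optimal $k$-clustering. If $\|y-a_y\|\le\rho$, write $y-x=(a_y-x)+v_y$. Otherwise put $v_y:=y-x$. There are at most $k$ vectors $a_y-x$ of the first kind, each of norm at most $2\rho$, so they contribute width $O(\rho\sqrt{\ln(k+1)})$. Since $\|v_y\|\le\min\{\rho,\|y-a_y\|\}$, we can apply \eqref{eq:capped} with $b=\rho$ and $\beta\sum\theta_y^2\le\beta\sum\theta_y^z\le\Phi_k/\tau$.

(c) The ball $B(x,\rho)$ contains at most $m(6\max\{1,\rho/\sigma\})^D$ data points. If $\rho\le\sigma$, apply \eqref{eq:capped} with $v_y=y-x$ and $b=\rho$. If $\rho>\sigma$, write $y-x=(\pi(y)-\pi(x))+v_y$, where $\|v_y\|\le2\sigma$. As in (a), the first terms contribute width $O(\rho\sqrt D)$. By \eqref{eq:capped}, the second terms contribute at most
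\[
C\sigma\sqrt{\ln\big(2+(6\rho/\sigma)^{D+2}m\sigma^z/\tau\big)}.
\]
The claim follows because $\ln(6\rho/\sigma)\le2(\rho/\sigma)^2$.
\end{IEEEproof}

We use two known inequalities for arbitrary sets. Part (a) is Lemma 4 of \cite{pk}, rescaled. Part (b) is the matrix deviation inequality \cite{lmpv}, whose Gaussian case goes back to \cite{schechtman}.

\begin{lemma}[\cite{pk,lmpv}]\label{lem:gordon}
Let $0\in T\subset B(0,b)$ and $u>0$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-tu^2/(2b^2)}$,
\[
\sup_{v\in T}\|Rv\|\le b+\omega(T)/\sqrt t+u.
\]
\item[(b)] With probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in T}\big|\|Rv\|-\|v\|\big|\le C(\omega(T)+ub)/\sqrt t.
\]
\end{enumerate}
\end{lemma}

In a fixed number of dimensions, some distant points may land close together, and a wasteful solution could merge them. The following condition, related to the local optimality of \cite{nsiz}, limits this. It can be checked and enforced using only the compressed data.

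\begin{definition}[Saturated centres]
A set $F\subset\mathbb R^t$ is \emph{$\mu$-saturated} if $\cost^R(F)-\cost^R(F\cup\{Rx\})\le\mu$ for all $x\in X$. To \emph{$\mu$-saturate} $F$ is to add violating points $Rx$, one at a time, until none remains.
\end{definition}

Our main tool is the following lemma.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\lambda>0$, $K\ge1$, and
\begin{equation}\label{eq:t}
t\ge C\epsilon^{-2}\big(s_{\epsilon^3\lambda}+\ln(K/\delta)\big).
\end{equation}
With probability at least $1-\delta$, every $K\lambda$-saturated $F$ satisfies
\begin{equation}\label{eq:transfer}
\Phi(\mathcal P_F)\le(1+\epsilon)\cost^R(F)+\epsilon(\lambda|F|+L_\lambda).
\end{equation}
\end{lemma}

Until the end of its proof, we set $\tau:=\epsilon^3\lambda$, $s:=s_\tau$ and $V:=V_\tau$. For $x\in X$, define the local radius
\begin{equation}
r_x:=\min\{r>0:r^z|X\cap B(x,r)|\ge\lambda\}.
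\end{equation}
Let $N_x:=X\cap B(x,r_x)$, and let $m_x$ be the mean of $N_x$, so that $\|m_x-x\|\le r_x$. We need two auxiliary lemmas. Part (c) of the first is standard \cite{mp,badoiu}.

\begin{lemma}\label{lem:radii}
For all $x,y\in X$:
\begin{enumerate}
\item[(a)] $r_y\le r_x+\|x-y\|$;
\item[(b)] $m_x-y\in V(y,\rho)$ whenever $\rho\ge r_x+\|x-y\|$;
\item[(c)] $\sum_{x\in X}r_x^z\le6L_\lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $N_x\subset B(y,r_x+\|x-y\|)$, which gives (a). It also gives (b), since $1/|N_x|\le r_x^z/\lambda\le\rho^z/\tau$.

For (c), let $S$ be a cluster of an optimal solution, with centre $a$. At least half of $S$ lies within $b:=(2\Phi(S)/|S|)^{1/z}$ of $a$. Hence $r_x\le\max\{\|x-a\|+b,(2\lambda/|S|)^{1/z}\}$ for $x\in S$. This gives $\sum_{x\in S}r_x^z\le6\Phi(S)+2\lambda$, and we sum over $S$.
\end{IEEEproof}

The second lemma says that distant local means rarely land near a given point.

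\begin{lemma}\label{lem:far}
Let $t\ge Cs$. For each $y\in X$ there is a random integer $J_y\ge16$, with $\Pr(J_y=j)\le2^{-jt/8}$ for $j\ge17$, such that every $x\in X$ with $r_x\le r_y$ satisfies
\begin{equation}\label{eq:far}
\|x-y\|\le2^{J_y}r_y+\|R(m_x-y)\|^2/r_y.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Measure lengths in units of $r_y$, and let $Y:=\{x\in X:r_x\le1\}$. For $p\in X$ and $\rho\ge8$, take a maximal $\rho/2$-separated subset of $Y\cap B(p,\rho)$, of size $M$. The local means of its points are $\rho/4$-separated, and they lie in $p+V(p,2\rho)$ by Lemma \ref{lem:radii}(b). Sudakov's inequality \cite{vershynin} gives $\rho\sqrt{\ln M}\lesssim\omega(V(p,2\rho))$, so $M\le e^{Cs}$. Iterating, we cover $Y\cap B(y,2^j)$ by at most $e^{Csj}$ balls of radius $4$, centred at data points.

For $j\ge17$, let $E_j$ be the event that some $x\in Y$ satisfies
\[
2^{j-1}<\|x-y\|\le2^j\quad\text{and}\quad\|R(m_x-y)\|\le2^{j/2}.
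\]
Let $p$ be the centre of a ball covering such an $x$. Then $m_x-p\in V(p,5)$ and $\|p-y\|\ge2^{j-2}$. So either
\[
\sup_{v\in V(p,5)}\|Rv\|>2^{j/2}\quad\text{or}\quad\frac{\|R(p-y)\|}{\|p-y\|}\le2^{3-j/2}.
\]
For fixed $p$, Lemma \ref{lem:gordon}(a) with $b=5$ and $u=2^{j/2-1}$ bounds the probability of the first event by $e^{-t2^j/200}\le2^{-jt/4}$. The chi-squared bound $\Pr(\|Rv\|\le\theta\|v\|)\le(\sqrt e\,\theta)^t$ gives $2^{-jt/4}$ for the second. Hence
\[
\Pr(E_j)\le2e^{Csj}2^{-jt/4}\le2^{-jt/8}.
\]

Let $J_y$ be the largest $j$ for which $E_j$ occurs, or $16$ if there is none. If $\|x-y\|>2^{J_y}$, the event $E_j$ at the scale of $\|x-y\|$ fails. Then $\|R(m_x-y)\|^2>2^j\ge\|x-y\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:transfer}]
By \eqref{eq:rescale}, it suffices to prove \eqref{eq:transfer} with $C\epsilon$ in place of $\epsilon$.

\emph{Step 1: distortion around each point.}
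Put $H:=3(2^{16}+128K^2)$. For $x\in X$, define
\begin{align*}
\kappa_x&:=\max\Big\{2,\Big(\frac1{|N_x|r_x^2}\sum_{y\in N_x}\|R(y-x)\|^2\Big)^{1/2}\Big\},\\
b_x&:=(2^{J_x}+32K^2\kappa_x^2)\,r_x,\\
\xi_x&:=\sup_{r_x\le\rho\le Hr_x}\ \sup_{v\in V(x,\rho)}\frac{\|v\|-\|Rv\|}\rho.
\end{align*}
Note that $\|R(m_x-x)\|\le\kappa_xr_x$. Call $x$ \emph{good} if $J_x=16$, $\kappa_x=2$ and $\xi_x\le1/2$, and \emph{bad} otherwise. A good point has $b_x=Hr_x/3$. Let
\[
Z_x:=\frac{K^2\xi_x^2}\epsilon\I{\xi_x>\epsilon}+\frac{b_x^2}{r_x^2}\I{x\text{ is bad}}.
\]

The root mean square in $\kappa_x$ has mean at most $1$, and is $t^{-1/2}$-Lipschitz in the entries of $\sqrt tR$. So $\Pr(\kappa_x>1+u)\le e^{-tu^2/2}$ for $u\ge1$.

For $\xi_x$, we may round $\rho/r_x$ up to a power of two, at the cost of a factor $2$. This leaves $O(\ln H)=O(K)$ sets. Lemma \ref{lem:gordon}(b) and \eqref{eq:t} then give
\[
\Pr(\xi_x>u)\lesssim Ke^{-ctu^2}\quad\text{for all }u\ge\epsilon.
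\]
Together with Lemma \ref{lem:far}, these bounds imply $\Pr(x\text{ is bad})\lesssim Ke^{-ct}$ and $\E(b_x/r_x)^4\lesssim K^8$. Integrating the tail of $\xi_x$ and using the Cauchy--Schwarz inequality, we get
\[
\E Z_x\lesssim K^3\epsilon e^{-c\epsilon^2t}+K^5e^{-ct}.
\]
Thus $\E Z_x\le\epsilon\delta$ when the constant in \eqref{eq:t} is large enough. By Markov's inequality and Lemma \ref{lem:radii}(c), with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\sum_{x\in X}Z_xr_x^z\le6\epsilon L_\lambda.
\end{equation}
This event does not involve $F$, and the rest of the proof is deterministic.

\emph{Step 2: clusters are local in the original space.}
Let $F$ be $K\lambda$-saturated, and put $d_x:=\min_{f\in F}\|Rx-f\|$. Considering the addition of $Rx$ gives
\[
\sum_{y\in N_x}\big(d_y^z-\|R(y-x)\|^z\big)\le K\lambda\le K|N_x|r_x^z.
\]
So the average of $d_y$ over $N_x$ is at most $(K+\kappa_x)r_x$. Averaging $d_x\le d_y+\|R(y-x)\|$ yields
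\begin{equation}\label{eq:dx}
d_x\le(K+2\kappa_x)r_x.
\end{equation}

Fix a cluster $S\in\mathcal P_F$, with centre $f\in F$. For $x,y\in S$,
\[
\|R(m_x-y)\|\le\kappa_xr_x+d_x+d_y\le4K(\kappa_xr_x+\kappa_yr_y).
\]
Naming the points so that $r_x\le r_y$ and applying \eqref{eq:far}, we find
\begin{equation}\label{eq:crude}
\|x-y\|\le b_x+b_y\quad\text{for all }x,y\in S.
\end{equation}

Define $q_x:=d_x+\epsilon r_x$ for good points and $q_x:=b_x$ for bad points. In both cases $q_x\ge\max\{d_x,\epsilon r_x\}$. Put $\rho_x:=5q_x+8r_x$, so that $\rho_x\le13q_x/\epsilon$. We claim that
\begin{equation}\label{eq:local}
\|x-y\|\le\rho_x\quad\text{if }x,y\in S\text{ and }q_y\le q_x.
\end{equation}

Write $\{x,y\}=\{u,v\}$ with $b_v\le b_u$. If $u$ is bad, \eqref{eq:crude} gives $\|x-y\|\le2q_u\le2q_x$. Suppose that $u$ is good, and let $\rho:=\|u-v\|+r_v$. By Lemma \ref{lem:radii}(a) and \eqref{eq:crude}, $r_u\le\rho\le3b_u=Hr_u$. By Lemma \ref{lem:radii}(b), $m_v-u\in V(u,\rho)$. Since $\xi_u\le1/2$,
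\begin{align*}
\|u-v\|-r_v&\le\|m_v-u\|\le\|R(m_v-u)\|+\rho/2\\
&\le2q_x+\kappa_vr_v+\rho/2.
\end{align*}
Rearranging gives $\|u-v\|\le4q_x+4\kappa_vr_v$. If $v$ is bad, then $4\kappa_vr_v\le q_v\le q_x$. If $v$ is good, then $r_v\le r_u$, so $4\kappa_vr_v=8r_v\le8r_x$. This proves \eqref{eq:local}.

\emph{Step 3: a centre for $S$.}
List $S$ as $x_1,\ldots,x_n$ with $q_1\le\dots\le q_n$, writing the subscript $i$ for $x_i$. Let
\[
q_*:=\min\{q>0:q^z\,|\{i:q_i\le q\}|\ge\tau\}.
\]
By minimality,
\begin{equation}\label{eq:floor}
|\{i:q_i<q_*\}|\le\tau/q_*^z\le|\{i:q_i\le q_*\}|.
\end{equation}
Put $p_i:=\max\{q_i,q_*\}$ and $w_i:=p_i^{z-2}$. These are truncated Weiszfeld weights \cite{weiszfeld}, and they are non-increasing. Let $W_i:=w_1+\dots+w_i$, let $a_i$ be the weighted mean of $x_1,\ldots,x_i$, and let $v_i:=a_{i-1}-x_i$ for $i\ge2$. We use $a_n$ as the centre.

The updating formula for a weighted variance \cite{west} states that
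\[
\sum_{i=1}^nw_i\|x_i-a_n\|^2=\sum_{i=2}^nw_i\frac{W_{i-1}}{W_i}\|v_i\|^2.
\]
The same identity holds after applying $R$. Since $Ra_n$ is the weighted mean of the projected points and $p_i\ge d_i$,
\[
\sum_iw_i\|R(x_i-a_n)\|^2\le\sum_iw_i\|Rx_i-f\|^2\le\sum_id_i^z.
\]
Concavity gives $u^z\le(1-\frac z2)p^z+\frac z2p^{z-2}u^2$ for $u\ge0$ and $p>0$. Combining these facts,
\begin{equation}\label{eq:split}
\Phi(S)\le\sum_ip_i^z+\sum_{i\ge2}\gamma_i,
\end{equation}
where $\gamma_i:=w_i(\|v_i\|^2-\|Rv_i\|^2)_+$.

\emph{Step 4: summing the errors.}
By \eqref{eq:floor}, $\sum p_i^z\le\tau+\sum q_i^z$. A good point has $q_i^z\le d_i^z+4\epsilon(d_i^z+r_i^z)$, and a bad point has $q_i^z\le Z_ir_i^z$.

It remains to bound the $\gamma_i$. We have $\|v_i\|\le\rho_i$ by \eqref{eq:local}, and $\|Rv_i\|\le2q_i$ by the ordering. There are three cases.

First, suppose $i-1<\tau/q_*^z$. Then $p_i=q_*$ by \eqref{eq:floor}, so $\gamma_i\le169q_*^z/\epsilon^2$. There are at most $\tau/q_*^z$ such indices $i\ge2$. Together they contribute at most $169\tau/\epsilon^2=169\epsilon\lambda$.

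Second, suppose $x_i$ is bad. Then $\rho_i\le13q_i$, so $\gamma_i\le169q_i^z\le169Z_ir_i^z$.

Third, suppose $x_i$ is good and $i-1\ge\tau/q_*^z$. By \eqref{eq:floor}, $q_i\ge q_*$, and at least $\tau/q_*^z$ of the earlier points have the largest weight. Hence, for $j<i$,
\[
w_j/W_{i-1}\le q_*^z/\tau\le\rho_i^z/\tau.
\]
With \eqref{eq:local}, this shows that $v_i\in V(x_i,\rho_i)$. By \eqref{eq:dx}, $r_i\le\rho_i\le38Kr_i\le Hr_i$. Therefore $\|v_i\|\le\|Rv_i\|+\xi_i\rho_i$, and
\[
\gamma_i\le q_i^{z-2}(4q_i\xi_i\rho_i+\xi_i^2\rho_i^2)\le\Big(4\xi_i+\frac{13\xi_i^2}\epsilon\Big)\rho_i^z.
\]
If $\xi_i\le\epsilon$, this is at most $C\epsilon(d_i^z+r_i^z)$. Otherwise it is at most $CZ_ir_i^z$.

Substituting into \eqref{eq:split}, we obtain
\[
\Phi(S)\le(1+C\epsilon)\sum_{x\in S}d_x^z+C\epsilon\lambda+C\sum_{x\in S}(\epsilon+Z_x)r_x^z.
\]
We finish by summing over the at most $|F|$ clusters, using \eqref{eq:event} and Lemma \ref{lem:radii}(c).
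\end{IEEEproof}

The opposite direction involves only one partition. Fix $\mathcal P$, and let $a_x$ be the optimal centre of the cluster of $x$. The function $(\sum_x\|R(x-a_x)\|^z)^{1/z}$ has mean at most $\Phi(\mathcal P)^{1/z}$, and its Lipschitz constant in the entries of $\sqrt tR$ is at most $\Phi(\mathcal P)^{1/z}/\sqrt t$. By Gaussian concentration, with probability at least $1-e^{-t\epsilon^2/2}$,
\begin{equation}\label{eq:easy}
\sum_{x\in X}\|R(x-a_x)\|^z\le(1+3\epsilon)\Phi(\mathcal P).
\end{equation}
We can now treat facility location and DP-means.

\begin{theorem}[Priced centres]\label{th:penalised}
Let $\lambda>0$ and
\begin{equation}
t\ge C\epsilon^{-2}\big(s_{\epsilon^3\lambda}+\ln(1/\delta)\big).
\end{equation}
With probability at least $1-\delta$, we have $|L_\lambda^R-L_\lambda|\le\epsilon L_\lambda$, and the following holds for all $\alpha\ge1$. If $\lambda|F|+\cost^R(F)\le\alpha L_\lambda^R$ and $F'$ is obtained by $\lambda$-saturating $F$, then
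\begin{equation}
\lambda|\mathcal P_{F'}|+\Phi(\mathcal P_{F'})\le(1+\epsilon)\alpha L_\lambda.
\end{equation}
If $F$ is optimal for the compressed data, then $F'=F$.
\end{theorem}
\begin{IEEEproof}
Let $\eta:=\epsilon/20$. By \eqref{eq:rescale}, we may apply Lemma \ref{lem:transfer} with accuracy $\eta$, failure probability $\delta/2$ and $K=1$. Applying \eqref{eq:easy} to an optimal partition gives $L_\lambda^R\le(1+3\eta)L_\lambda$, except with probability $\delta/2$.

Each step of the saturation strictly lowers the compressed objective, so an optimal $F$ is already saturated. For any $F$, \eqref{eq:transfer} applied to $F'$ gives
\begin{multline*}
L_\lambda\le\lambda|\mathcal P_{F'}|+\Phi(\mathcal P_{F'})\\
\le(1+\eta)\big(\lambda|F|+\cost^R(F)\big)+\eta L_\lambda.
\end{multline*}
This proves the claim about solutions. Taking $F$ optimal gives $L_\lambda\le L_\lambda^R+3\eta L_\lambda$.
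\end{IEEEproof}

The partition in Theorem \ref{th:penalised} is computed from $RX$ alone. The result therefore also applies when the original data are never stored.

\begin{remark}
By Lemma \ref{lem:dim}(a), $O(\epsilon^{-2}(D+\ln\frac1\delta))$ dimensions suffice for data of doubling dimension $D$. The previous bound \cite[Theorem 1.1]{huang} is $O(\epsilon^{-2}D\ln\frac D{\epsilon\delta})$, for $z=1$ and for the value only. We avoid the logarithm because the error of order $\epsilon$ is controlled by a Gaussian width. Nets appear only in Lemma \ref{lem:far}, at a resolution that does not depend on $\epsilon$.
\end{remark}

When the number of clusters is fixed, saturation uses up extra centres. The parameter $K$ trades their number against the projection dimension.

\begin{theorem}[Fixed number of centres]\label{th:fixed}
Let $0\le\Delta<k$ be integers and let $\alpha\ge1$. Assume that $\lambda:=\Phi_k/k>0$, and that
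\begin{equation}
t\ge C\epsilon^{-2}\Big(s_{\epsilon^3\lambda}+\ln\frac{\alpha k}{(\Delta+1)\delta}\Big).
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:value}
\Phi_{k+\Delta}-\epsilon\Phi_k\le\Phi_k^R\le(1+\epsilon)\Phi_k,
\end{equation}
and the following holds. Let $|F|\le k$ and $\cost^R(F)\le\alpha\Phi_k^R$. Obtain $F'$ by $\mu$-saturating $F$, with $\mu=\cost^R(F)/(\Delta+1)$. Then $|F'|\le k+\Delta$ and $\Phi(\mathcal P_{F'})\le(1+\epsilon)\alpha\Phi_k$.
\end{theorem}
\begin{IEEEproof}
Let $\eta:=\epsilon/20$ and $K:=2\alpha k/(\Delta+1)$. As before, with probability at least $1-\delta$, Lemma \ref{lem:transfer} holds at accuracy $\eta$ and $\Phi_k^R\le(1+3\eta)\Phi_k$.

Each added centre lowers the cost by more than $\mu$, so at most $\Delta$ are added. Since $\mu\le K\lambda$, the set $F'$ is $K\lambda$-saturated. Also $\lambda|F'|\le2\Phi_k$ and $L_\lambda\le2\Phi_k$. Hence
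\[
\Phi_{k+\Delta}\le\Phi(\mathcal P_{F'})\le(1+\eta)\cost^R(F)+4\eta\Phi_k.
\]
This proves the claim about solutions, and taking $F$ optimal gives \eqref{eq:value}.
\end{IEEEproof}

\begin{remark}
For arbitrary data, Lemma \ref{lem:dim}(b) gives $s_{\epsilon^3\lambda}\lesssim\ln(k/\epsilon)$. With $\Delta=0$ we thus recover the dimension of \cite{mmr} for approximately optimal solutions, although not their guarantee for all partitions. For doubling data and $\Delta$ proportional to $k$, the dimension does not depend on $k$.
\end{remark}

In summary, the centroid dimension accounts for both the $\log k$ bounds and the doubling bounds. We next exhibit data on which it improves on both, and then examine tightness.

\section{Examples and lower bounds}
In this section, vectors $e$ with different subscripts are orthonormal.

\subsection{A noisy line}
Let $X=\{je_0+e_{j,i}:1\le i,j\le N\}$ and $\lambda=N$. Placing a centre at each $je_0$ shows that $L_\lambda\le2N^2$. The displacements from the line cost $N^2$ in total, so they cannot be ignored at accuracy $\epsilon$.

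The data contain $N$ equidistant points, so $\ddim(X)\ge\log_2N$. Looking at the coordinate $e_0$ shows that any solution of cost $O(N^2)$ has $\Omega(N)$ clusters. The bounds of \cite{huang} and \cite{mmr} therefore both grow with $N$. In contrast, Lemma \ref{lem:dim}(c) applies with $\sigma=1$ and $m=3N$. Theorem \ref{th:penalised} then needs only $O(\epsilon^{-2}\ln\frac1{\epsilon\delta})$ dimensions, for every $N$.

\subsection{Necessity of each term}
Part (a) below uses a matching argument similar to one in \cite{gao}. Part (b) extends the $\log k$ obstruction of \cite{nsiz} to extra clusters.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $z=2$ and $\epsilon<1/128$.
\begin{enumerate}
\item[(a)] For every integer $D\ge C$ there are $X$, $\lambda$ and $k$, with $\ddim(X)\le D$, such that the following holds for $t\le cD/\epsilon^2$. With probability at least $1/2$, we have $L_\lambda^R<(1-\epsilon)L_\lambda$, and \eqref{eq:value} fails for all $\Delta\le\epsilon k$.
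\item[(b)] Let $M:=\epsilon k/(\Delta+1)\ge256$. There is $X$ with $\ddim(X)\le C$ such that, for $t\le\ln M/(18\epsilon^2)$, \eqref{eq:value} fails with probability at least $1/2$.
\item[(c)] For $X=\{0,e_1\}$ and $\lambda=1$, we have $L_\lambda^R<(1-\epsilon)L_\lambda$ with probability at least $\frac14e^{-16\epsilon^2t}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $n=2^D$, $X=\{e_1,\ldots,e_n\}$, $\lambda=1$, $h=n/16$ and $k=n-h$. A cluster of $j$ points costs $j-1$. So $L_\lambda=n$, $\Phi_k=h$ and $\Phi_{k+\Delta}=h-\Delta$.

Write $Re_i=\ell_i\theta_i$, where the lengths $\ell_i$ and the uniform directions $\theta_i$ are all independent. Let $u:=\min\{1/2,\sqrt{\ln n/(16t)}\}$, and join $i$ to $j$ when $\theta_i^\top\theta_j\ge u$.

A standard Gaussian vector $g\in\mathbb R^t$ satisfies $g_1\ge u\|g\|$ if $g_1\ge2u\sqrt t$ and $\sum_{i>1}g_i^2\le3t$. Each edge therefore has probability $p\ge cn^{-1/4}$. Each degree is binomial with mean $\bar d=(n-1)p$. For large $n$, Chernoff's bound and a union bound place all degrees in $[\bar d/2,2\bar d]$ with probability at least $3/4$. There are then at least $n\bar d/4$ edges, each meeting at most $4\bar d$ edges. So there is a matching of size $h$, which depends only on the directions.

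Use the matched pairs as clusters, and leave the other points alone. A pair has compressed cost at most $\frac12(\ell_i^2+\ell_j^2)-u\ell_i\ell_j$. Since $\E\ell_i^2=1$ and $(\E\ell_i)^2\ge t/(t+1)$, these $h$ independent quantities have mean at most $1-u/2$ and variance $O(1/t)$. Also $tu^2\ge1/4$. For large $n$, Chebyshev's inequality gives, with conditional probability at least $3/4$,
\[
\Phi_k^R\le h(1-u/4),\qquad L_\lambda^R\le n(1-u/64).
\]
For small enough $c$ we have $u>64\epsilon$. Both claims follow, because $\epsilon k=15\epsilon h$.

For the other parts we use the bound
\begin{equation}\label{eq:anti}
\Pr(\|Re_1\|^2\le1-\eta)\ge\tfrac14e^{-\eta^2t},\qquad0<\eta\le\tfrac12.
\end{equation}
To see it, multiply the variance of $Re_1$ by $1-\eta$. The event then has probability at least $1/2$. The likelihood ratio has second moment $(1-\eta^2)^{-t/2}\le e^{\eta^2t}$, and the Cauchy--Schwarz inequality gives \eqref{eq:anti}.

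(b) Let $h=\lceil(\Delta+1)/\epsilon\rceil$. Take $k+h$ points, arranged in $N\ge k/2$ pairs $\{3ie_0,3ie_0+e_i\}$ for $1\le i\le N$, with one further point at $0$ if $k+h$ is odd. This set has bounded doubling dimension. All distances are at least $1$, so a cluster of $j$ points costs at least $(j-1)/2$. Hence $\Phi_k=h/2$ and $\Phi_{k+\Delta}=(h-\Delta)/2$.

By \eqref{eq:anti}, each pair independently has squared projected length at most $1-3\epsilon$ with probability $p\ge1/(4\sqrt M)$. Since $N/h\ge M/4$, we have $Np\ge h$. So at least $h$ pairs are this short, with probability at least $1/2$. In that case,
\[
\Phi_k^R\le(1-3\epsilon)h/2<\Phi_{k+\Delta}-\epsilon\Phi_k.
\]

(c) Here $L_\lambda=3/2$ and $L_\lambda^R\le1+\|Re_1\|^2/2$. Apply \eqref{eq:anti} with $\eta=4\epsilon$.
\end{IEEEproof}

\section{Conclusions and Future Work}
We showed that the projection dimension needed for centre-based clustering is controlled by a stable dimension of local centroids. For facility location, this closes the logarithmic gap in the dependence on the doubling dimension, and extends the guarantee from values to partitions. The same bound covers noisy data, DP-means, and $k$-median and $k$-means with a few extra clusters.

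Our lower bounds concern Gaussian projections and squared distances. For facility location, linear growth in $D$ is necessary \cite{nsiz}, but we do not know whether the product $D/\epsilon^2$ is. It would also be useful to treat sparse projections, and constrained objectives in which a point need not join its nearest centre, since saturation no longer controls the clusters there.

\end{document}
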